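# Universally Optimal Reliable Queries for Similarity-Based Link Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Similarity-based link prediction can be defended against edge deletion by making a limited number of queries reliable. The best placement of these queries is NP-hard to find in general, and it depends on the analyst's prior, metric and loss. We ask whether an analyst who cannot yet tell the nodes apart has one placement that is optimal for all such priors, all five standard symmetric local metrics and all convex losses. Suppose the budget pays for all pairs that meet $h$ of the $n$ nodes, where $1\le h\le n-3$. We show that such a placement exists if and only if $n\ge 5h-2$, and that securing exactly those pairs is one. The threshold is asymptotically $9/25$ of all pairs. For a class that includes the exponential loss, the same strategy is exactly optimal in large networks up to the sharp threshold $1/2$. For the worst-case target, the asymptotic threshold is $(\sqrt5-1)/2$. The first two results strengthen the Ahlswede–Katona theorem, at these edge counts, from the mean number of common neighbors to its distribution.

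**Index Terms:** link prediction, adversarial robustness, Stackelberg games, extremal graph theory

## I. Introduction

Link prediction infers unobserved relationships from observed ones, often by examining the neighbors that two individuals share [2]. Two people who wish to hide a relationship can therefore conceal their ties to common acquaintances. Zhou, Michalak and Vorobeychik [1] proposed a defense in which the analyst commits to a set of *reliable queries*, whose answers cannot be altered. They proved the resulting game NP-hard and gave two heuristics, which are run separately for each prior, metric and loss.

An analyst may have to commit before knowing which relationship will be investigated or who occupies which position in the network. Placement still matters in this situation, because a common neighbor is safe only if *both* of its links to the target pair are secured. Concentrating the queries secures many two-step paths, but may leave many pairs with none. One would expect the right balance to depend on the network model and on the loss.

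We show that it does not, up to an exact budget threshold. The *hub strategy* picks $h$ nodes and secures every pair containing one of them. For $n\ge5h-2$ it is optimal for every prior invariant under relabeling, every symmetric local metric of [1] and every convex loss. For $h+3\le n\le5h-3$, no strategy has this property.

We then consider larger budgets. Under the exponential loss used in [1], hubs remain exactly optimal until about half of all pairs are secured. For every convex loss and every $h$, they prevent at least $4/5-o(1)$ of the damage that an optimal strategy prevents.

## II. Related Work

Waniek et al. [3] and Zhou et al. [4] study attacks on similarity metrics. The attack in Proposition 1 is that of [4], as adapted to reliable queries in [1]. The optimality statements in [1] concern sampled instances under an independent damage approximation. Our optimality results concern the exact expected loss, in the variant of their game described in Section IV.

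The closest mathematical work is by Ahlswede and Katona [5], who maximize the number of two-edge paths in a graph with $n$ nodes and $k$ edges. Write $M=\binom n2$. We use the following facts.

**(AK)** The maximum is attained by the *quasi-clique* (a clique, one partially attached node, and isolated nodes) or by the *quasi-star* (the complement of a quasi-clique). The quasi-star attains it if $k<(M-n)/2$ [5, Theorems 2 and 3]. The quasi-clique is strictly better if $(M+n)/2<k\le M-4$ [6, Corollary 2].

The hub strategy is a quasi-star, and (AK) settles our problem when the expected loss is linear in the number of secured paths. Later work treats convex functions of degrees [7], [8], side constraints [9] and general subgraph densities [10]. Those objectives favor nested neighborhoods. Ours are concave functions of the numbers of common neighbors, for which random graphs can beat both constructions in (AK). We know of no earlier solution for this class. Bollobás and Eldridge [11] treat a related worst-case problem in which only nonadjacent pairs need common neighbors.

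We borrow the notion of universal optimality, and the method of bounding an objective by an interpolating polynomial, from Cohn and Kumar [12].

## III. Similarity-based Link Prediction

Fix nonadjacent nodes $u,v$ of an observed graph. Let $W$ be their set of common neighbors, and let $\nu$ count the nodes adjacent to at least one of them. Each of the five symmetric local metrics of [1] has the form
$$\mathsf{Sim}(u,v)=g\Big(\sum_{w\in W}\omega_w\Big).$$

| Metric | $\omega_w$ | $g(x)$ |
|---|---|---|
| Common Neighbors (CN) | $1$ | $x$ |
| Adamic–Adar | $1/\log\deg(w)$ | $x$ |
| Resource Allocation | $1/\deg(w)$ | $x$ |
| Jaccard | $1/\nu$ | $x$ |
| Sørensen | $1/\nu$ | $2x/(1+x)$ |

We put $\omega_w=0$ for $w\notin W$.

## IV. Robust Link Prediction Model

### A. Defense & Attack Models

The analyst commits to a set $S$ of at most $k_D$ reliable queries, which we view as a graph on the $n$ nodes. The attacker's type $(H_A,\mathcal G)$ consists of a network $\mathcal G$ and a link $H_A$ to hide. As in [1], the pair under investigation cannot itself be observed, and this remains so if it belongs to $S$. All other pairs are queried.

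After seeing $S$, the attacker deletes observed edges outside $S$ to minimize $\mathsf{Sim}(H_A)$. We use the strong attacker of [1], who may delete as many edges as $H_A$ has common neighbors. The analyst incurs $l(\mathsf{Sim}(H_A))$, where the loss $l:[0,\infty)\to\mathbb R$ is nonincreasing.

We depart from [1] in one respect. There the analyst's target set is fixed in advance. Here it is the single pair $H_A$, revealed after $S$ is chosen. All best responses then give the same loss, so tie-breaking is irrelevant. Investigations of non-links, which nobody attacks, would add only a constant to the expected loss.

### B. Bayesian Stackelberg Game Formulation

A prior over types is *anonymous* if it is invariant under all permutations of the nodes. Any network model, with any rule for selecting $H_A$, becomes anonymous when the labels are shuffled. Let $\bar L(S)$ be the expected loss against a best-responding attacker. The analyst's equilibrium strategies are the minimizers of $\bar L$.

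**Definition 1.** A strategy is *universally optimal* if it minimizes $\bar L$ within the budget for every anonymous prior, every metric in Section III and every convex nonincreasing loss.

Unless stated otherwise, $1\le h\le n-3$, $s=n-h$, and the budget is
$$k_h=\binom h2+hs.$$
This is the size of the hub strategy $S_h$.

Let $d_u$ be the degree of $u$ in $S$. The *codegree* $c(u,v)$ is the number of common neighbors of $u$ and $v$ in $S$. For integers $1\le\theta\le n-2$, define
$$\Gamma_\theta(S)=\sum_{\{u,v\}}\min\{c(u,v),\theta\}.$$
In particular, $\Gamma_{n-2}(S)=\sum_u\binom{d_u}2$ counts two-edge paths.

In $S_h$, a pair has codegree $n-2$, $h-1$ or $h$ according as it contains two, one or no hubs. The codegrees of the last two kinds sum to $T_h=hs(n+h-3)/2$. Hence
$$\Gamma_\theta(S_h)\le T_h+\theta\binom h2,\quad\text{with equality for }\theta\ge h.\tag{1}$$
For $\theta\le h-1$ we have $\Gamma_\theta(S_h)=\theta M$, the largest possible value.

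## V. Impossibility

We first identify budgets at which the defense must depend on the instance.

**Theorem 1.** *If $h+3\le n\le5h-3$, no strategy is universally optimal.*

*Proof.* Take the complete network with a uniformly random target, the CN metric, and the hinge loss $l(x)=\max\{\theta-x,0\}$. A best attack on $\{u,v\}$ leaves exactly $c(u,v)$ common neighbors, so $\bar L(S)=\theta-\Gamma_\theta(S)/M$. A universally optimal $S$ must therefore maximize every $\Gamma_\theta$. The hypothesis gives $3\le s\le4h-3$, so $h\ge2$.

First, we show that $S$ is a hub strategy. Since it maximizes $\Gamma_{h-1}$, all its codegrees are at least $h-1\ge1$. Let $v$ have minimum degree, and let $u$ be any neighbor of $v$. Then $d_v\ge c(u,v)+1\ge h$. If $u$ were nonadjacent to some $w\ne u$, replacing $uv$ by $uw$ would increase $\Gamma_{n-2}$ by $d_w-d_v+1>0$. Thus at least $h$ nodes are adjacent to all others, which exhausts the budget.

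Second, we show that $S_h$ fails to maximize some $\Gamma_\theta$. By (1), for $3\le r\le n$,
$$k_h(r-2)-\Gamma_{r-2}(S_h)\ge hs\Big(r-h-\frac{s+1}2\Big).\tag{2}$$
Write $k_h=\binom r2+j$ with $0\le j<r$, and note that $r<n$. Let $S'$ be an $r$-clique together with a node joined to $j$ of its members. Pairs inside the clique have codegree at least $r-2$. The extra node has codegree $j-1$ with $j$ clique nodes and codegree $j$ with the others. Consequently
$$\Gamma_{r-2}(S')=k_h(r-2)+\min\{j,r-2\}.\tag{3}$$

If $s$ is odd, put $r_0=h+(s+1)/2$. Then
$$k_h-\binom{r_0}2=\frac{(s-1)(4h-s-1)}8>0.$$
So either $r>r_0$, or $r=r_0$ and $j>0$. In both cases $S'$ beats $S_h$ by (2) and (3).

If $s$ is even, then $4\le s\le4h-4$. Put $r_0=h+s/2+1$. Then
$$k_h-\binom{r_0}2=\frac{(s-2)(4h-s-4)}8-1\ge-1.$$
If this integer is nonnegative, then $r\ge r_0$ and $S'$ again wins. Otherwise, an $r_0$-clique with one edge removed has $k_h$ edges and $\Gamma_{r_0-2}=(k_h-1)(r_0-2)$. By (2), it beats $S_h$ by at least
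$$hs/2-(r_0-2)=(h-1)(s/2-1)>0.\qquad\blacksquare$$

## VI. Solution Approach

We first express the analyst's loss through the codegrees of $S$. We then compare $S$ with the hub strategy on its own $h$ nodes of largest degree.

### A. Computing the Attacker's Best Response

**Proposition 1.** *Let $H_A=\{u,v\}$, and let $R$ be the set of common neighbors of $u,v$ in $S$. The similarity after a best response is $g(\sum_{w\in R}\omega_w)$, with weights computed before the attack.*

*Proof.* The nodes of $W\cap R$ remain common neighbors under any attack. Deletions cannot increase their degrees or $\nu$, so their weights cannot decrease. This gives the lower bound. To attain it, delete one unsecured edge among $uw,vw$ for each $w\in W\setminus R$. This changes neither $\nu$ nor the degrees in $W\cap R$. ∎

Borrowing a term from [14], call a loss *prudent* if it is differentiable and $-l'$ is nonnegative, nonincreasing and convex. Exponential and squared hinge losses are prudent. Write $\partial\Phi(c)=\Phi(c+1)-\Phi(c)$.

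**Proposition 2.** *For each anonymous prior, metric and loss, there is a nonincreasing function $\Phi$ on $\{0,\dots,n-2\}$ such that*
$$\bar L(S)=\frac1M\sum_{\{u,v\}}\Phi(c(u,v)).$$
*If $l$ is convex, then $\partial^2\Phi\ge0$. If $l$ is prudent, then also $\partial^3\Phi\le0$.*

*Proof.* Conditional on $H_A=\{u,v\}$, the weights $\omega_1,\dots,\omega_{n-2}$ of the other nodes are exchangeable, and their law does not depend on $\{u,v\}$. By Proposition 1, the formula holds with $F=l\circ g$ and
$$\Phi(c)=\mathbb E\,F(\omega_1+\dots+\omega_c).$$
Put $\nabla_aF(x)=F(x+a)-F(x)$. Exchangeability gives
$$\partial^j\Phi(c)=\mathbb E\big[\nabla_{\omega_{c+1}}\cdots\nabla_{\omega_{c+j}}F(\omega_1+\dots+\omega_c)\big].$$
Since $g$ is increasing and concave, $F$ is nonincreasing, and it is convex when $l$ is. This gives the signs for $j=1,2$.

If $l$ is prudent, both $(-l')\circ g$ and $g'$ are nonnegative, nonincreasing and convex. Their product $-F'$ is therefore convex, which gives the sign for $j=3$. ∎

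Adding queries never increases $\bar L$, so we may assume $|S|=k_h$. A convex nonincreasing $\Phi$ equals $\Phi(0)-\sum_\theta\alpha_\theta\min\{c,\theta\}$ for some $\alpha_\theta\ge0$. For convex losses we thus have
$$\bar L(\emptyset)-\bar L(S)=\frac1M\sum_{\theta=1}^{n-2}\alpha_\theta\Gamma_\theta(S).\tag{4}$$

### B. An Optimal Strategy for All Convex Losses

Assume $n\ge3h$. Let $X$ consist of $h$ nodes of largest degree in $S$, and let $Y$ be the remaining nodes. Let $T(S)$ be the sum of codegrees over pairs not contained in $X$. Then $\Gamma_\theta(S)\le T(S)+\theta\binom h2$. Using (1) for $\theta\ge h$ and the trivial bound for $\theta<h$, we obtain
$$T(S)\le T_h\quad\Longrightarrow\quad\Gamma_\theta(S)\le\Gamma_\theta(S_h)\ \text{ for all }\theta.\tag{5}$$

Let $x_z$ and $y_z$ count the neighbors of $z$ in $X$ and in $Y$. Let $E_Y$ be the set of edges of $S$ inside $Y$, and put $e=|E_Y|$. Since $|S|=k_h$, exactly $e$ pairs meeting $X$ are missing from $S$.

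Let $\Delta=\max_{z\in Y}d_z$. The degrees sum to $h(n-1)+hs$, of which $X$ contributes at most $h(n-1)$, so $\Delta\ge h$. Define
$$D=\Delta-h,\qquad\sigma=n-3h,\qquad f_z=\min\{y_z,D\}\quad(z\in Y).$$

**Proposition 3.** *We have $e\le h(n-1-\Delta)$ and*
$$2\big(T(S)-T_h\big)\le\sum_{uv\in E_Y}(f_u+f_v-D-\sigma).\tag{6}$$

*Proof.* Each node of $X$ lies in at most $n-1-\Delta$ missing pairs, which proves the first claim. Counting paths by their middle node gives
$$2T(S)=\sum_z\big[d_z(d_z-1)-x_z(x_z-1)\big].$$
For $z\in Y$, the summand is $y_z(d_z+x_z-1)\le y_z(d_z+h-1)$. So $Y$ contributes at most $\sum_{uv\in E_Y}(d_u+d_v+2h-2)$.

For $z\in X$, put $i_z=h-1-x_z$ and $j_z=s-y_z$. The summand falls short of $(n-1)(n-2)-(h-1)(h-2)=2T_h/h$ by exactly
$$(i_z+j_z)(n+d_z-2)-i_z(h+x_z-2).$$
Here $d_z\ge\Delta$. Also $h+x_z-2\le2h-3\le(n+\Delta-2)/2$, because $n+\Delta\ge4h$. The shortfall is therefore at least $(i_z/2+j_z)(n+\Delta-2)$. Since $\sum_{z\in X}(i_z/2+j_z)=e$, we get
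$$2\big(T(S)-T_h\big)\le\sum_{uv\in E_Y}(d_u+d_v+2h-n-\Delta).$$
Substituting $d_z\le h+f_z$ for $z\in Y$ proves (6). ∎

**Proposition 4.** *Each of the following conditions implies $T(S)\le T_h$:*

1. $D\le\sigma$;
2. $2e\le\sigma(\sigma+1)$;
3. $D=\sigma+1$ *and* $2e\le D^2$.

*Proof.* Under condition 1, every term of (6) is nonpositive.

For condition 2, let $\rho$ be the largest adjacency eigenvalue of $(Y,E_Y)$. Stanley's inequality [13] states that $\rho(\rho+1)\le2e$ for any graph with $e$ edges. Hence $\rho\le\sigma$. The Rayleigh bound for the vector $(\sqrt{y_z})_{z\in Y}$ gives $\sum_{uv\in E_Y}\sqrt{y_uy_v}\le\rho e$. Since $f_u+f_v\le D+\sqrt{y_uy_v}$, the sum in (6) is nonpositive.

Under condition 3, the sum in (6) equals $e-\sum_{z\in Y}y_z(D-f_z)$. Let $B=\{z\in Y:y_z>D/2\}$ and
$$K=\sum_{z\in B}(D-f_z)+\sum_{z\in Y\setminus B}y_z.$$
Then $\sum_{z\in Y}y_z(D-f_z)\ge DK/2$, so it suffices to show $DK\ge2e$. If $B$ is empty, then $K=2e$ and we are done. Otherwise we show $K\ge D$.

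- If $|B|\ge D+1$, then $K\ge|B|D-2e\ge D$.
- If $1\le|B|\le D$, each $z\in B$ has at least $f_z-|B|+1$ neighbors in $Y\setminus B$. Counting these edges in the second sum gives $K\ge|B|(D+1-|B|)\ge D$.

Thus $DK\ge D^2\ge2e$. ∎

**Theorem 2.** *If $n\ge5h-2$, then $S_h$ maximizes every $\Gamma_\theta$ and is universally optimal. For $h\ge2$, it is the only universally optimal strategy up to relabeling.*

*Proof.* We have $\sigma\ge2h-2\ge0$. Proposition 3 gives
$$2e\le2h\big(2h-1-(D-\sigma)\big).$$
If $D\le\sigma$, condition 1 of Proposition 4 holds. If $D=\sigma+1$, then $2e\le2h(2h-2)<(2h-1)^2\le D^2$, so condition 3 holds. If $D\ge\sigma+2$, then $2e\le2h(2h-3)<(2h-2)(2h-1)\le\sigma(\sigma+1)$, so condition 2 holds.

Hence $T(S)\le T_h$ for every $S$, and (5) and (4) prove optimality. Uniqueness follows from the first step of the proof of Theorem 1, which used only $h\ge2$. ∎

In graph-theoretic terms, Theorems 1 and 2 say the following. For $1\le h\le n-3$, the graph $S_h$ maximizes $\sum_{\{u,v\}}\psi(c(u,v))$ among graphs of its order and size, for every concave nondecreasing $\psi$, if and only if $n\ge5h-2$.

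### C. An Optimal Strategy for Prudent Losses

The counterexamples in Theorem 1 use hinge losses, which are not prudent. To pass the threshold for prudent losses, we need a spectral inequality.

**Proposition 5.** *Let $A$ be the adjacency matrix of a graph on $n$ nodes. Put $m_j=\mathbf 1^\top A^j\mathbf 1/n^{j+1}$, $b=\sqrt{m_1}$ and $\tau=\operatorname{tr}(A^4)/n^4$. If $\lambda$ is the largest eigenvalue of $A/n$, then*
$$4bm_2-4m_3+\tau-b^4\ge\lambda(b-\lambda)^2(2b+\lambda-1).$$

*Proof.* By the spectral theorem, the $m_j$ are the moments of a probability measure on the eigenvalues of $A/n$. Integrate the identity
$$4x^2(b-x)=(\lambda-x)(2x-b+\lambda)^2+(b-\lambda)\big[(b+3\lambda)x-\lambda(b-\lambda)\big]$$
against this measure. The first term on the right is nonnegative, so
$$4bm_2-4m_3\ge(b-\lambda)\big[(b+3\lambda)b^2-\lambda(b-\lambda)\big].$$
Adding $\tau-b^4\ge\lambda^4-b^4$ and factoring gives the claim. ∎

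**Theorem 3.** *There is an absolute constant $n_0$ with the following property. If $n\ge n_0$ and $k_h<(M-n)/2$, then $S_h$ minimizes $\bar L$ for every anonymous prior, every metric in Section III and every prudent loss. If $(M+n)/2<k_h\le M-4$, then $S_h$ is suboptimal in some instance with exponential loss.*

*Proof.* Suppose $k_h<(M-n)/2$. Then $\binom s2>M/2$, so $s>n/\sqrt2$ and $\sigma>0.12n$. Put $U(u,v)=n-2-c(u,v)$ and
$$F_1(S)=\sum_{\{u,v\}}U(u,v),\qquad F_2(S)=\sum_{\{u,v\}}U(u,v)\big(U(u,v)-s+2\big).$$
By (AK), $F_1(S)\ge F_1(S_h)$.

*Step 1: if $F_2(S)\ge F_2(S_h)$, then $\bar L(S)\ge\bar L(S_h)$.* Let $q$ be the polynomial of degree at most two that agrees with $\Phi$ at $h-1$, $h$ and $n-2$. A divided difference of order $j$ at distinct integers is a nonnegative combination of values of $\partial^j\Phi$. For every other integer $c$ in the domain, Proposition 2 therefore gives
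$$\Phi(c)-q(c)=\Phi[h-1,h,n-2,c]\,(c-h+1)(c-h)(c-n+2)\ge0.$$
With $U=n-2-c$, the Newton form of $q$ is
$$q(c)=\Phi(n-2)-\Phi[h,n-2]\,U+\Phi[h-1,h,n-2]\,U(U-s+2).$$
The coefficients of $U$ and of $U(U-s+2)$ are nonnegative. So the sum of $q$ over the codegrees of $S$ is at least its sum over those of $S_h$, where $q=\Phi$. This proves Step 1.

By (4) and (5), it remains to show that for large $n$ no $S$ has both $F_2(S)<F_2(S_h)$ and $T(S)>T_h$. This statement involves no prior, metric or loss. Suppose such graphs exist along a sequence $n\to\infty$.

*Step 2: the complement of $S$ has one dominant eigenvalue.* Use the notation of Proposition 5 for the complement of $S$, and denote its degrees by $\bar d_u$. It has $\binom s2$ edges, so $b=s/n+O(1/n)$. For $u\ne v$,
$$U(u,v)=\bar d_u+\bar d_v-(A^2)_{uv}-2A_{uv}.$$
Summing gives $2F_1(S)/n^3=2b^2-m_2+O(1/n)$. For $S_h$ we have $m_2=b^3+O(1/n)$. Thus $F_1(S)\ge F_1(S_h)$ yields $m_2\le b^3+O(1/n)$ for $S$. Squaring and summing gives
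$$\begin{aligned}\frac{2F_2(S)}{n^4}&=(2m_2+2b^4-4m_3+\tau)-b(2b^2-m_2)+O(1/n)\\&=(4bm_2-4m_3+\tau-b^4)+(3b-2)(b^3-m_2)+O(1/n).\end{aligned}$$
Now $F_2(S)<F_2(S_h)=hs(s-1)=O(n^3)$. Also $b>2/3$ for large $n$, and $\lambda\ge m_1=b^2$. Proposition 5 forces $\lambda=b+o(1)$.

*Step 3: $S$ is close to a hub strategy.* We use a standard stability argument for triangle counts. The squared eigenvalues of $A/n$ sum to $b^2$, so
$$\operatorname{tr}(A^3)\ge n^3\big(\lambda^3-(b^2-\lambda^2)^{3/2}\big)=(1-o(1))\,s\sum_u\bar d_u.$$
Hence some $u$ with $\bar d_u>0$ has $(A^3)_{uu}\ge(1-o(1))s\bar d_u$. Let $Z$ be its neighborhood in the complement. The entry $(A^3)_{uu}$ is twice the number of complement edges inside $Z$, so it is at most $\min\{\bar d_u^2,s^2\}$. It follows that $|Z|=s+o(n)$ and that $Z$ contains all but $o(n^2)$ complement edges.

Take the nodes outside $Z$, and add or remove $o(n)$ nodes to obtain a set of size $h$. Its total complement degree is $o(n^2)$. The set $X$ minimizes this total among sets of size $h$, so $e=o(n^2)$. Since $\sigma>0.12n$, condition 2 of Proposition 4 eventually holds. Then $T(S)\le T_h$, a contradiction.

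For the last assertion, take the complete network with a uniform target, CN, and $l(x)=e^{-\beta x}$. As $\beta\to0$ with $n$ fixed,
$$\bar L(S)=1-\beta\,\Gamma_{n-2}(S)/M+O(\beta^2).$$
By (AK), the quasi-clique is strictly better for small $\beta>0$. ∎

### D. Larger Budgets and Worst-Case Targets

Hubs remain a good choice beyond these thresholds.

**Proposition 6.** *For every anonymous prior, metric and convex loss, and every $S$ with $|S|\le k_h$,*
$$\bar L(\emptyset)-\bar L(S_h)\ge\big(\tfrac45-O(1/n)\big)\big(\bar L(\emptyset)-\bar L(S)\big),$$
*where the implied constant is absolute.*

*Proof.* By Theorem 2 we may assume $a=h/n>1/5$. By (4), it suffices to compare $\Gamma_\theta$ for $\theta\ge h$. By (AK), the maximum number of two-edge paths is
$$P=\tfrac12n^3\max\{(2a-a^2)^{3/2},\ a+a^2-a^3\}+O(n^2).$$
We have $\Gamma_\theta(S)\le\min\{P,\theta M\}$. So (1) gives $\Gamma_\theta(S_h)\ge\gamma\,\Gamma_\theta(S)$, where
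$$\gamma=\frac{\binom h2}M+\frac{T_h}P=a^2+(1-a^2)\min\Big\{\xi,\frac1{1+a-a^2}\Big\}+O(1/n)$$
and $\xi=(a(2-a)^3)^{-1/2}$.

The second entry of the minimum is at least $4/5$. The function $a(2-a)^3$ increases up to its maximum $27/16$ at $a=1/2$. Thus $\xi>4/5$ for $a\le1/3$, $\xi\ge25/32$ for $1/3\le a\le2/5$, and $\xi>0.769$ for $a\ge2/5$. In each range, $a^2+(1-a^2)\xi\ge4/5$. ∎

An analyst may instead minimize the largest conditional expected loss over target pairs. By the proof of Proposition 2, this equals $\Phi(\min_{u\ne v}c(u,v))$, for any nonincreasing loss. An elementary degree count determines the best minimum codegree.

**Proposition 7.** *Let $k_D=(p+o(1))M$ with $0<p<1$. The largest achievable minimum codegree is*
$$\big(\max\{1-\sqrt{1-p},\ p^2\}+o(1)\big)n.$$
*Hubs attain this asymptotically if and only if $p\le(\sqrt5-1)/2$.*

*Proof.* Hubs attain the first value. Independent random queries of density $p-o(1)$ attain the second, by Chernoff's inequality and a union bound.

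For the upper bound, let the minimum codegree be $\alpha n$, and let $v$ have minimum degree $\delta n$. The degrees of the neighbors of $v$ sum to at least $\sum_{u\ne v}c(u,v)\ge\alpha n(n-1)$. The other nodes contribute at least $(1-\delta)\delta n^2$. Any limit point of $(\alpha,\delta)$ therefore satisfies
$$\alpha\le p-\delta+\delta^2,\qquad\alpha\le\delta\le p.$$
By convexity in $\delta$, either $\alpha\le p-\alpha+\alpha^2$ or $\alpha\le p^2$. The first alternative means $\alpha\le1-\sqrt{1-p}$. Finally, $1-\sqrt{1-p}\ge p^2$ is equivalent to $p^2+p\le1$. ∎

## VII. Examples

The experiments in [1] use networks with $500$ nodes. At that size, Theorem 2 applies to every $h\le100$, that is, up to $44{,}950$ of the $124{,}750$ pairs. At $h=101$, no universally optimal strategy exists.

To see how much placement matters, consider the damage prevention ratio of [1]. In our notation it is $(\Phi(0)-\bar L(S))/(\Phi(0)-\Phi(n-2))$. Take CN, the loss $e^{-\beta x}$, and a network whose non-target pairs are linked independently with probability $\pi$. Then $\Phi(c)=(1-\pi^2(1-e^{-\beta}))^c$.

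Suppose $n\pi^2(1-e^{-\beta})\to2$ and $h/n\to a$. Put $p=2a-a^2$ and $\varphi(x)=(1-e^{-2x})/(1-e^{-2})$. The table gives the limiting ratios, evaluated from the formulas in its header.

| Budget $p$ | Hubs: $a^2+(1-a^2)\varphi(a)$ | Clique: $p\,\varphi(\sqrt p)$ | Random: $\varphi(p^2)$ |
|---|---|---|---|
| 9.75% | 0.112 | 0.052 | 0.022 |
| 19% | 0.218 | 0.128 | 0.081 |
| 36% | 0.406 | 0.291 | 0.264 |

By Theorem 2, no placement improves on the hub column.

## VIII. Conclusion

When the nodes are indistinguishable in advance, securing all relationships of a few individuals is optimal over a wide range of budgets, whatever the network model or symmetric local metric. The range ends at $9/25$ of all pairs for convex losses and at $1/2$ for prudent losses. For the worst-case target, hubs give the asymptotically largest minimum codegree up to $(\sqrt5-1)/2$.

The exact results concern the budgets $k_h$. For an intermediate budget in the same ranges, rounding up to the next $k_h$ costs fewer than $n$ extra queries and does at least as well as the original optimum. Our proofs do not cover asymmetric metrics, damage to pairs other than the attacker's target, or targets that a reliable query reveals directly.
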